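# Sharp rates and divergence of abstract epsilon-descent methods for convex functions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the abstract epsilon-descent algorithm for a convex function with a minimizer in a real Hilbert space, assuming neither bounded iterates nor a Kurdyka–Łojasiewicz inequality. Let $\theta$ and $\kappa$ be the constants of the sufficient descent and relative error conditions. Without scalar errors, the iterates converge weakly if $\theta\ge\kappa$. If $\theta<\kappa$, the exact worst-case rate of the values is $k^{-\theta/\kappa}$, and the iterates can tend to infinity for a smooth function with a unique minimizer. For smooth convex functions, the gradient method with relative error $\alpha\in(0,1)$ and constant step at most $1/L$ has the exact worst-case rate $k^{-\sqrt{1-\alpha^2}}$. We also construct smooth convex functions of two blocks in $\ell^2$ on which alternating minimization, its proximal version and the cyclic block gradient method diverge and are polynomially slower than $1/k$.

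**Mathematics Subject Classification.** 90C25, 65K05, 90C60.

**Keywords.** Convex optimization, descent methods, relative error, scalar error, rate of convergence, Gauss–Seidel method.

## 1. Introduction

Attouch *et al.* [3] observed that many minimization methods share two properties: a sufficient decrease of the objective and a relative bound on a subgradient. Castillo Ventura and Papa Quiroz [11] added scalar errors to both properties and worked in a Hilbert space $H$. For a convex function $g$, their conditions read

$$g(x^{k+1})+\theta\|x^{k+1}-x^k\|^2\le g(x^k)+\epsilon_{k+1},\tag{1}$$

$$v^{k+1}\in\partial_{\epsilon_{k+1}}g(x^{k+1}),\qquad \|v^{k+1}\|\le\kappa\|x^{k+1}-x^k\|+\beta_{k+1}.\tag{2}$$

They proved that weak accumulation points are minimizers when the sequence is bounded ([11], Prop. 7.1). They left open the speed of convergence and the influence of the errors on it.

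Existing rates for abstract schemes rely on a Kurdyka–Łojasiewicz inequality or an error bound [9, 14, 17]. The $O(1/k)$ estimates for cyclic block methods rely on the radius of the initial sublevel set [7, 8]. The exact gradient and proximal methods need none of these. They converge weakly, and their $O(1/k)$ estimate involves the initial distance to a minimizer [6, 16]. We ask whether the other descent methods share this behavior.

There are partial answers. Weak convergence holds for proximal alternating minimization with a quadratic coupling [2], and for variable metrics with summable variation [12]. For the gradient method with relative errors, tight estimates are known under strong convexity [13], and estimates of the gradient norm are known without it [19].

On the negative side, Gárciga Otero *et al.* [15] showed that a proximal method with relative errors and no correction step can fail to converge for a convex function in infinite dimension. The mere possibility of nonconvergence is therefore not new. Bolte and Pauwels [10] found bounded, nonconvergent runs of exact coordinate minimization for a smooth convex function in the plane. We know of no earlier determination of the worst-case exponents, nor of a proof that the $O(1/k)$ rate itself fails for two blocks.

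Our results are as follows. The function is always convex and, unless stated otherwise, has a minimizer.

(a) Without scalar errors and with $\gamma=\theta/\kappa<1$, we prove $g(x^k)-\min g=O(k^{-\gamma})$ and $\|x^k\|=O(k^{(1-\gamma)/2})$. Both orders are attained by a smooth function on $\ell^2$ with a unique minimizer. For $\theta\ge\kappa$ we obtain weak convergence and the rate $o(1/k)$.

(b) If $\gamma<1$ and $\epsilon_k+\beta_k^2=O(k^{-1-\sigma})$ with $0<\sigma\ne\gamma$, the exact exponent is $\min\{\gamma,\sigma\}$. If $\{\epsilon_k\}$ is summable and $\beta_k=O(k^{-1/2})$, the values tend to $\inf g$, even without a minimizer. The power $1/2$ cannot be lowered.

(c) We find the exact exponents of the inexact gradient, variable metric and inexact proximal methods, under the step size restrictions of Section 4. The lower bounds persist in $\mathbb R^{n+1}$ for a number of iterations of order $e^{2\sqrt n}$.

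(d) We show that three Gauss–Seidel methods with two blocks can diverge, with values of order $k^{-\gamma}$ for some $\gamma<1$. The objectives are convex and arbitrarily close to the quadratic coupling $\frac12\|y-z\|^2$. Hence the sublevel radius in [7, 8] cannot be replaced by the initial distance with a constant independent of the dimension.

Section 2 collects known results. Section 3 states the algorithm and a dissipation inequality, and Section 4 treats particular methods. Section 5 contains the upper bounds and Section 6 the matching examples. Section 7 is devoted to Gauss–Seidel methods, and Section 8 gives the conclusions.

## 2. Basic concepts

Throughout, $g:H\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We write $v\in\partial_\epsilon g(x)$ if $g(y)\ge g(x)+\langle v,y-x\rangle-\epsilon$ for all $y\in H$, and we put $\partial g=\partial_0g$. A function is *$L$-smooth* if it is differentiable with an $L$-Lipschitz gradient. The notation $A_k\asymp B_k$ means that $A_k/B_k$ lies between two positive constants for $k\ge1$.

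**Proposition 2.1** ([6], Chaps. 12 and 18). *Let $f$ be proper, convex and lower semicontinuous, let $\lambda>0$, and put*
$$f_\lambda(x)=\min_y\Big\{f(y)+\tfrac1{2\lambda}\|x-y\|^2\Big\}.$$
*Then $f_\lambda$ is convex and $1/\lambda$-smooth, with the same minimizers and infimum as $f$. One has $v\in\partial f(y)$ if and only if $\nabla f_\lambda(y+\lambda v)=v$. In that case $f_\lambda(y+\lambda v)=f(y)+\frac\lambda2\|v\|^2$. The map $x\mapsto x-\lambda\nabla f_\lambda(x)$ is nonexpansive. Every convex $1/\lambda$-smooth function has the form $f_\lambda$.*

**Lemma 2.1** ([6], Lems. 5.31 and 2.47).

(i) *Let nonnegative sequences satisfy $a_{k+1}\le(1+s_k)a_k-c_k+t_k$, with $\sum s_k<\infty$ and $\sum t_k<\infty$. Then $\{a_k\}$ converges and $\sum c_k<\infty$.*

(ii) *Let $S\subset H$ be nonempty. If $\|x^k-z\|$ converges for each $z\in S$ and all weak accumulation points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

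**Theorem 2.1** (Wells [20]; see also [4]). *Let $E\subset H$, $\psi:E\to\mathbb R$, $\zeta:E\to H$ and $M>0$. Suppose that for all $x,y\in E$,*
$$\psi(y)-\psi(x)-\tfrac12\langle\zeta(x)+\zeta(y),y-x\rangle\le\tfrac M4\|x-y\|^2-\tfrac1{4M}\|\zeta(x)-\zeta(y)\|^2 .$$
*Then there is an $M$-smooth function $\Psi$ on $H$ with $\Psi=\psi$ and $\nabla\Psi=\zeta$ on $E$.*

## 3. Abstract epsilon-descent algorithm for convex functions

The following is Algorithm 8 of [11]. We omit its stopping test and consider infinite runs.

**Algorithm 1.**

*Step 0:* Fix $x^0\in\operatorname{dom}g$, constants $\theta,\kappa>0$, and nonnegative sequences with $\sum\epsilon_k<\infty$ and $\beta_k\to0$.

*Step 1:* From $x^k$, obtain $x^{k+1}$ and $v^{k+1}$ satisfying (1) and (2). Increase $k$ and repeat.

A run is *error-free* if $\epsilon_k=\beta_k=0$ for all $k$. We write $d_k=\|x^k-x^{k-1}\|$. When a minimizer $z$ has been fixed, we also write
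$$\delta_k=g(x^k)-g(z),\qquad r_k=\|x^k-z\|.$$

All our rate estimates come from one inequality, a discrete relative of the energy dissipation inequality for gradient flows [1].

**Definition 3.1.** Let $\theta>0$ and $\gamma\in(0,1)$. A sequence $\{x^k\}_{k\ge1}\subset\operatorname{dom}g$ satisfies the *dissipation inequality* if there are $\epsilon_k,q_k,\varphi_k\ge0$ and $v^k\in\partial_{\epsilon_k}g(x^k)$ such that, for $k\ge1$,
$$\gamma^2\|v^k\|^2+\theta^2d_{k+1}^2\le2\theta\big(g(x^k)-g(x^{k+1})\big)+q_k-q_{k+1}+\varphi_k.\tag{3}$$

**Proposition 3.1.** *If $\theta<\kappa$, Algorithm 1 satisfies (3) with*
$$\gamma=\theta/\kappa,\qquad q_k=\theta^2d_k^2,\qquad\varphi_k=2\theta d_k\beta_k+\beta_k^2+2\theta\epsilon_{k+1}.$$

*Proof.* By (2), $\gamma^2\|v^k\|^2\le(\theta d_k+\beta_k)^2$. So the left side of (3) is at most
$$2\theta^2d_{k+1}^2+q_k-q_{k+1}+2\theta d_k\beta_k+\beta_k^2.$$
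Now bound the first term by (1). □

## 4. Algorithms with the dissipation property

### 4.1. Inexact gradient method

Let $g$ be $L$-smooth, $0<\eta\le1/L$ and $0<\alpha<1$. Consider
$$x^{k+1}=x^k-\eta\big(\nabla g(x^k)+e^k\big),\qquad\|e^k\|\le\alpha\|\nabla g(x^k)\|.\tag{4}$$

Write $g=f_\eta$ by Proposition 2.1. Put $v^k=\nabla g(x^k)$ and $y^k=x^k-\eta v^k$, so that $v^k\in\partial f(y^k)$. Then $y^{k+1}-y^k=-\eta(v^{k+1}+e^k)$. With $\theta=1/\eta$, this gives
$$\|\theta(y^{k+1}-y^k)+v^{k+1}\|^2\le\alpha^2\|v^k\|^2.$$
Expand the square and use $\langle v^{k+1},y^k-y^{k+1}\rangle\le f(y^k)-f(y^{k+1})$. For $k\ge0$ we get
$$(1-\alpha^2)\|v^k\|^2+\theta^2\|y^{k+1}-y^k\|^2\le2\theta\big(f(y^k)-f(y^{k+1})\big)+\|v^k\|^2-\|v^{k+1}\|^2.\tag{5}$$
This is (3) for $f$, with $\gamma=\sqrt{1-\alpha^2}$ and $\epsilon_k=\varphi_k=0$.

### 4.2. Variable metric gradient method

Let $g$ be $L$-smooth, $0<\underline\eta<\overline\eta$ and $\underline\eta+\overline\eta\le2/L$. Consider
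$$x^{k+1}=x^k-M_k\nabla g(x^k),\qquad M_k\text{ self-adjoint},\qquad\underline\eta I\preceq M_k\preceq\overline\eta I.\tag{6}$$
This is (4) with
$$\eta=\frac{\underline\eta+\overline\eta}2,\qquad\alpha=\frac{\overline\eta-\underline\eta}{\overline\eta+\underline\eta}.$$

Conversely, every run of (4) is a run of (6). Indeed, $e^k=S_k\nabla g(x^k)$, where $S_k$ is a scalar multiple of an orthogonal reflection and $\|S_k\|\le\alpha$. We can then take $M_k=\eta(I+S_k)$.

### 4.3. Inexact proximal method

For $\tau>0$ and $0<\omega<1$, we use the criterion of [3, 11, 18]:
$$v^{k+1}\in\partial g(x^{k+1}),\qquad\|\tau v^{k+1}+x^{k+1}-x^k\|^2\le\omega\big(\tau^2\|v^{k+1}\|^2+d_{k+1}^2\big).\tag{7}$$
Put $\gamma=1-\omega$ and $\theta=\gamma/\tau$. Expanding (7) and using convexity gives
$$\gamma^2\|v^{k+1}\|^2+\theta^2d_{k+1}^2\le2\theta\big(g(x^k)-g(x^{k+1})\big).\tag{8}$$
This is (3) with $q_k=\gamma^2\|v^k\|^2$ and $\epsilon_k=\varphi_k=0$.

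### 4.4. Gauss–Seidel methods

Let $F$ be convex and $L$-smooth on $H\times H$. The *block gradient method* is
$$y^{k+1}=y^k-\eta\nabla_yF(y^k,z^k),\qquad z^{k+1}=z^k-\eta\nabla_zF(y^{k+1},z^k).\tag{9}$$
The *proximal Gauss–Seidel method* is
$$\begin{aligned}y^{k+1}&=\arg\min_y\Big\{F(y,z^k)+\tfrac1{2\eta}\|y-y^k\|^2\Big\},\\ z^{k+1}&=\arg\min_z\Big\{F(y^{k+1},z)+\tfrac1{2\eta}\|z-z^k\|^2\Big\}.\end{aligned}\tag{10}$$
We allow $\eta=+\infty$ in (10), which gives exact alternating minimization.

Method (9) with $\eta\le1/L$ is an error-free run of Algorithm 1. The descent lemma gives (1) with $\theta=1/(2\eta)$. Also, $\nabla F(y^{k+1},z^{k+1})$ differs from the step multiplied by $-1/\eta$ by at most $\sqrt2Ld_{k+1}$. So (2) holds with $\kappa=5/(2\eta)$.

In the same way, (10) with finite $\eta$ satisfies (1) and (2) with $\theta=1/(2\eta)$ and $\kappa=1/\eta+L$.

## 5. Convergence analysis

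We start from the classical energy $k\delta_k+\frac\theta2r_k^2$ of the gradient method. Here it may increase, but only like $k^{1-\gamma}$.

**Lemma 5.1.** *Let $z$ minimize $g$ and let (3) hold. Then, for $N\ge1$,*
$$\delta_N+\frac{q_N}{2\theta}+\frac{\theta r_N^2}{2N}\le\Big(\frac2N\Big)^{\gamma}\bigg(\delta_1+\frac\theta2r_1^2+\frac1{2\theta(1-\gamma)}\sum_{k=1}^N\big[q_k+k^\gamma(\varphi_k+2\theta\epsilon_k)\big]\bigg).$$

*Proof.* Put
$$\mathcal E_k=k\delta_k+\tfrac\theta2r_k^2,\qquad D_k=\delta_k-\delta_{k+1},\qquad T_k=q_k-q_{k+1}+\varphi_k+2\theta\epsilon_k,$$
and $w=\gamma v^k+\theta(x^{k+1}-x^k)$. The subgradient inequality gives
$$\delta_k\le\langle v^k,x^k-z\rangle+\epsilon_k,\qquad\langle v^k,x^{k+1}-x^k\rangle\le-D_k+\epsilon_k.$$
The second inequality and (3) imply
$$\|w\|^2\le2\theta(1-\gamma)D_k+T_k.\tag{11}$$

Split $\delta_k=(1-\gamma)\delta_k+\gamma\delta_k$ and apply the first inequality to $\gamma\delta_k$. This yields
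$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k&=\delta_k-(k+1)D_k+\theta\langle x^{k+1}-x^k,x^k-z\rangle+\tfrac\theta2d_{k+1}^2\\&\le(1-\gamma)\delta_k+\langle w,x^k-z\rangle-kD_k+\big(\tfrac\theta2d_{k+1}^2-D_k+\epsilon_k\big).\end{aligned}$$
By (3), the last parenthesis is at most $T_k/(2\theta)$. By Young's inequality and (11),
$$\langle w,x^k-z\rangle\le\frac{(1-\gamma)\theta}{2k}r_k^2+\frac{k\|w\|^2}{2\theta(1-\gamma)}\le\frac{(1-\gamma)\theta}{2k}r_k^2+kD_k+\frac{kT_k}{2\theta(1-\gamma)}.$$
Therefore
$$\frac{\mathcal E_{k+1}}{k+1-\gamma}\le\frac{\mathcal E_k}k+\frac{T_k}{2\theta(1-\gamma)}.$$

Let $\pi_k=\prod_{j=2}^k(1-\gamma/j)^{-1}$. Multiplying by $\pi_k$ and summing, we obtain
$$\pi_N\frac{\mathcal E_N}N\le\mathcal E_1+\frac1{2\theta(1-\gamma)}\sum_{k=1}^{N-1}\pi_kT_k.$$
Bernoulli's inequality gives $(1+1/j)^\gamma\le(1-\gamma/j)^{-1}\le(1-1/j)^{-\gamma}$. Hence $(k/2)^\gamma\le\pi_k\le k^\gamma$, and $\pi_k-\pi_{k-1}=\gamma\pi_k/k\le1$. Summation by parts now gives
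$$\sum_{k=1}^{N-1}\pi_k(q_k-q_{k+1})\le\sum_{k=1}^Nq_k-\pi_Nq_N.$$
Move the last term to the left side and divide by $\pi_N$. □

**Theorem 5.1.** *Let $z$ minimize $g$, let $\gamma=\theta/\kappa<1$, and let $\{x^k\}$ be generated by Algorithm 1.*

(i) *If the run is error-free, then for $k\ge1$,*
$$\delta_k+\frac{\theta r_k^2}{2k}\le\Big(\frac2k\Big)^\gamma\Big(\theta r_0^2+\frac{3\delta_0}{2(1-\gamma)}\Big).$$

(ii) *Suppose $\epsilon_k+\beta_k^2=O(k^{-1-\sigma})$ with $0<\sigma\ne\gamma$, and put $\rho=\min\{\gamma,\sigma\}$. Then $\delta_k=O(k^{-\rho})$ and $r_k=O(k^{(1-\rho)/2})$.*

*Proof.* Summing (1) gives, for $m\ge0$,
$$\theta\sum_{k>m}d_k^2\le\delta_m+\sum_{k>m}\epsilon_k.\tag{12}$$

(i) We have $\sum q_k\le\theta\delta_0$ by (12). Also,
$$\delta_1+\tfrac\theta2r_1^2\le\delta_1+\theta d_1^2+\theta r_0^2\le\delta_0+\theta r_0^2.$$
Apply Proposition 3.1 and Lemma 5.1.

(ii) Put $V_k=\delta_k+\theta r_k^2/(2k)$ and $M_N=1+\max_{1\le k\le N}k^\rho V_k$. Below, $C$ denotes constants independent of $N$.

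By (12), $\sum q_k<\infty$. Moreover, $\sum_{k>2^n}d_k^2\le CM_N2^{-n\rho}$ whenever $2^n\le N$. For such $n$, the Cauchy–Schwarz inequality gives
$$\sum_{2^n<k\le2^{n+1}}k^\gamma d_k\beta_k\le C\sqrt{M_N}\,2^{n(\gamma-\rho/2-\sigma/2)}.$$
The number $\gamma-\rho/2-\sigma/2$ is negative if $\sigma>\gamma$, and equals $\gamma-\rho>0$ if $\sigma<\gamma$. In both cases,
$$\sum_{k\le N}k^\gamma(\varphi_k+2\theta\epsilon_k)\le C\sqrt{M_N}\,N^{\gamma-\rho}.$$
Lemma 5.1 gives $N^\rho V_N\le C\sqrt{M_N}$. Since $M_N$ is nondecreasing, $M_N\le1+C\sqrt{M_N}$. Thus $M_N$ is bounded. □

**Theorem 5.2.** *If $g$ has a minimizer and $\theta\ge\kappa$, every error-free run of Algorithm 1 converges weakly to a minimizer, and $\delta_k=o(1/k)$.*

*Proof.* Condition (2) also holds with $4\theta/3$ in place of $\kappa$. So $\delta_k=O(k^{-3/4})$ by Theorem 5.1, and (12) gives $\sum k^{1/2}d_k^2<\infty$.

Put $e^k=x^{k+1}-x^k+v^k/\theta$. We have $\|v^k\|\le\theta d_k$ and $\langle v^k,x^{k+1}-x^k\rangle\le-\theta d_{k+1}^2$. Hence
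$$\|e^k\|^2\le d_k^2-d_{k+1}^2.$$
Summation by parts gives $\sum k^{3/2}\|e^k\|^2<\infty$, and so $\sum\|e^k\|<\infty$ by the Cauchy–Schwarz inequality. For every minimizer $z$,
$$r_{k+1}^2\le(1+\|e^k\|)r_k^2-\tfrac2\theta\delta_k+\|e^k\|+d_{k+1}^2.$$
By Lemma 2.1(i), $r_k$ converges and $\sum\delta_k<\infty$. Since $\delta_k$ is nonincreasing, $\delta_k=o(1/k)$. Weak accumulation points are minimizers by weak lower semicontinuity, so Lemma 2.1(ii) applies. □

**Proposition 5.1.** *If $\beta_k=O(k^{-1/2})$, every run of Algorithm 1 satisfies $g(x^k)\to\inf g$, whether or not $g$ has a minimizer.*

*Proof.* By (1), $g(x^k)$ has a limit in $[-\infty,+\infty)$, and we may assume that it is finite. Then $\sum d_k^2<\infty$. Consequently $\liminf\sqrt k\,d_k=0$, and $\|x^k-y\|=o(\sqrt k)$ for every $y\in\operatorname{dom}g$. The right side of
$$g(x^k)-g(y)\le(\kappa d_k+\beta_k)\|x^k-y\|+\epsilon_k$$
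therefore tends to zero along a subsequence. □

**Theorem 5.3.** *Let $z$ minimize $g$. Under the assumptions of Section 4, the following methods satisfy $\delta_k=O(k^{-\gamma})$ and $r_k=O(k^{(1-\gamma)/2})$, with constants independent of the dimension.*

| Method | Exponent $\gamma$ |
|---|---|
| Inexact gradient (4) | $\sqrt{1-\alpha^2}$ |
| Variable metric (6) | $2\sqrt{\underline\eta\,\overline\eta}\,/(\underline\eta+\overline\eta)$ |
| Inexact proximal (7) | $1-\omega$ |

*For (4) and (6), more precisely,*
$$g(x^k)-\min g\le\frac{2}{\gamma^2(1-\gamma)}\cdot\frac{r_0^2}{\eta\,(k+1)^\gamma}.\tag{13}$$

*Proof.* For (4), we use the notation of Section 4.1. Summing (5) gives
$$\gamma^2\sum_{k\ge0}\|v^k\|^2\le2\theta\big(f(y^0)-\min g\big)+\|v^0\|^2=2\theta\delta_0\le\theta^2r_0^2.$$
Also $f(y^0)-\min g\le\theta r_0^2/2$ and $\|y^0-z\|\le r_0$. Apply Lemma 5.1 to $f$ and to the sequence $\{y^{k-1}\}_{k\ge1}$, with $q_k=\|v^{k-1}\|^2$. Since $f(y^k)+\|v^k\|^2/(2\theta)=g(x^k)$, we obtain
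$$\delta_k+\frac{\theta\|y^k-z\|^2}{2(k+1)}\le\Big(\frac2{k+1}\Big)^\gamma\theta r_0^2\Big(1+\frac1{2\gamma^2(1-\gamma)}\Big).$$
This gives (13), because $\gamma^2(1-\gamma)\le1/2$. It also gives the bound on $r_k\le\|y^k-z\|+\eta\|v^k\|$.

Method (6) is a case of (4). For (7), inequality (8) gives $\sum q_k\le2\theta\delta_0$ and $\theta d_1^2\le2\delta_0$, so Lemma 5.1 applies directly. □

## 6. Sharpness of the rates

Functions defined along spirals in Hilbert space go back to Baillon's counterexample to strong convergence [5]. We use an expanding spiral built on the usual feature map of the Gaussian kernel:
$$u(t)=\Big(e^{-t^2/2}\,\frac{t^i}{\sqrt{i!}}\Big)_{i\ge0}\in\ell^2,\qquad\langle u(s),u(t)\rangle=e^{-(s-t)^2/2}.$$
This curve is smooth, and each of its derivatives has constant norm. In particular,
$$\|u\|=\|u'\|=1,\qquad\langle u,u'\rangle=\langle u',u''\rangle=0,\qquad\langle u,u''\rangle=-1.\tag{14}$$
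For $b\ge1$, $a=1/b$ and $\lambda>0$, define
$$c(t)=e^{at}u(t),\qquad p(t)=e^{-bt}\big(u(t)-bu'(t)\big),\qquad X(t)=c(t)+\lambda p(t).$$

**Lemma 6.1.** *There is a convex $1/\lambda$-smooth function $g$ on $\ell^2$, with $g(0)=0$ and with $0$ as its only minimizer, such that for $t\ge0$,*
$$\nabla g(X(t))=p(t),\qquad g(X(t))=e^{(a-b)t}+\tfrac\lambda2(1+b^2)e^{-2bt}.$$

*Proof.* Let
$$f(x)=\sup_{t\ge0}\max\Big\{\langle p(t),x\rangle,\ e^{-b^2/2-bt}|\langle u(t),x\rangle|\Big\}.$$
This function is convex, Lipschitz and nonnegative. If $f(x)=0$, the power series $\sum x_it^i/\sqrt{i!}$ vanishes for $t\ge0$, so $x=0$.

Using $1+r\le e^r$, we find
$$\langle p(t),c(s)\rangle=e^{as-bt}\big(1+b(t-s)\big)e^{-(t-s)^2/2}\le e^{(a-b)s},\tag{15}$$
with equality at $t=s$. Moreover,
$$e^{-b^2/2-bt}\langle u(t),c(s)\rangle=e^{(a-b)s}e^{-(b+t-s)^2/2}\le e^{(a-b)s}.$$
Thus $f(c(s))=e^{(a-b)s}$ and $p(s)\in\partial f(c(s))$ for $s\ge0$. Take $g=f_\lambda$ and use Proposition 2.1. □

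For $b>1$ we put
$$\gamma=\frac{b-a}{b+a}=\frac{b^2-1}{b^2+1},$$
which takes every value in $(0,1)$. We also put
$$\nu(t)=\lambda e^{-(a+b)t},\qquad A=au+u',\qquad B=bu'-u,\qquad Q=-bu+(1+b^2)u'-bu''.$$
Then
$$X'=e^{at}(A+\nu Q),\qquad p=-e^{-bt}B.\tag{16}$$

**Lemma 6.2.** *Let $\gamma\in(0,1)$, $\mu,L>0$ and $i\in\{0,1\}$. There are a convex $L$-smooth function $g$ on $\ell^2$, with unique minimizer $0$ and $g(0)=0$, and a sequence $\{x^k\}$ with the following properties. With $v^k=\nabla g(x^k)$, for all $k\ge0$,*
$$\|v^{k+i}\|=\mu d_{k+1},\qquad\langle v^{k+i},x^k-x^{k+1}\rangle\ge\gamma\|v^{k+i}\|\,d_{k+1}.\tag{17}$$
*The values $g(x^k)$ decrease, and*
$$g(x^k)\asymp k^{-\gamma},\qquad\|x^k\|\asymp k^{(1-\gamma)/2},\qquad\|v^k\|\asymp d_k\asymp k^{-(1+\gamma)/2}.\tag{18}$$

*Proof.* Choose $b$ corresponding to $\gamma$, and take $g$ from Lemma 6.1. The number $\lambda\ge1/L$ is fixed below. The constants in the $O$-terms of this proof depend only on $b$.

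By (14) and $ab=1$,
$$\|A\|^2=1+a^2,\qquad\|B\|=b\|A\|,\qquad\|A\|\|B\|=a+b,$$
$$\langle A,B\rangle=b-a,\qquad\langle Q,A\rangle=1+b^2,\qquad\langle Q,B\rangle=b(1+b^2).$$
A first-order expansion in $\nu$ gives
$$\frac{\langle A+\nu Q,B\rangle}{\|A+\nu Q\|\|B\|}=\gamma\Big(1+\frac{b^2\nu}\gamma-b^2\nu\Big)+O(\nu^2)=\gamma+(1-\gamma)b^2\nu+O(\nu^2).\tag{19}$$
The positive term of order $\nu$ will absorb the discretization error.

For $\nu(t)\le1$ and $0<h\le1$, Taylor's formula and (16) give
$$X(t+h)-X(t)=he^{at}\big(A+\nu Q+O(h)\big),\qquad-p(t+ih)=e^{-bt}\big(B+O(h)\big),\tag{20}$$
where $A,B,Q,\nu$ are evaluated at $t$. Hence
$$\frac{\mu\|X(t+h)-X(t)\|}{\|p(t+ih)\|}=\frac{\mu h}b\,e^{(a+b)t}\big(1+O(\nu+h)\big).$$
For large $t$, by continuity, this quotient equals $1$ at some $h=h(t)$ with
$$\frac b{2\mu}e^{-(a+b)t}\le h(t)\le\frac{2b}\mu e^{-(a+b)t}=\frac{2b}{\mu\lambda}\,\nu(t).\tag{21}$$

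By (19)–(21), the cosine of the angle between the two vectors in (20) is at least
$$\gamma+\nu\Big((1-\gamma)b^2-C\nu-\frac{2Cb}{\mu\lambda}\Big),$$
where $C$ depends only on $b$. Choose first $\lambda$ and then $t_0\ge0$ so large that this is at least $\gamma$ for all $t\ge t_0$.

Define $t_{k+1}=t_k+h(t_k)$ and $x^k=X(t_k)$. Then (17) holds, and the values decrease by Lemma 6.1. By (21), the increments of $e^{(a+b)t_k}$ lie between two positive constants. So $e^{(a+b)t_k}\asymp k$, and (18) follows from Lemma 6.1 and the definitions of $X$ and $p$. □

**Theorem 6.1.** *Fix $L>0$. In each case below there are a convex $L$-smooth function on $\ell^2$, with a unique minimizer, and a run with the stated behavior.*

(i) *For an error-free run of Algorithm 1 with $\gamma=\theta/\kappa<1$, and for each method of Theorem 5.3 with its exponent $\gamma$,*
$$g(x^k)-\min g\asymp k^{-\gamma},\qquad\|x^k\|\asymp k^{(1-\gamma)/2}.$$

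(ii) *For any $\theta,\kappa>0$ and $\sigma\in(0,1)$, Algorithm 1 with $\epsilon_k+\beta_k^2=O(k^{-1-\sigma})$ can have the same behavior with $\sigma$ in place of $\gamma$.*

(iii) *For any $\theta,\kappa>0$ and $\rho\in(0,1/2)$, Algorithm 1 with $\beta_k=O(k^{-\rho})$ can have $\lim g(x^k)>\min g$.*

*Proof.* (i) We apply Lemma 6.2 three times.

For Algorithm 1, take $i=1$ and $\mu=\kappa$. Then (2) holds with equality. By convexity and (17),
$$g(x^k)-g(x^{k+1})\ge\langle v^{k+1},x^k-x^{k+1}\rangle\ge\gamma\kappa d_{k+1}^2=\theta d_{k+1}^2.$$

For (4), take $i=0$ and $\mu=1/(\gamma\eta)$. Then
$$\|x^{k+1}-x^k+\eta v^k\|^2\le(\gamma^2-2\gamma^2+1)\eta^2\|v^k\|^2=\alpha^2\eta^2\|v^k\|^2.$$
By Section 4.2, this also covers (6).

For (7), take $i=1$ and $\mu=1/\tau$. The left side of the inequality in (7) is at most $2(1-\gamma)d_{k+1}^2$, which is its right side.

(ii) Use Lemma 6.2 with exponent $\sigma$, and put $\epsilon_k=\theta d_k^2$ and $\beta_k=\|v^k\|$.

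(iii) Use Lemma 6.1 with $b=1$ and $\lambda=1/L$, and put $x^k=X(\rho\log(k+1))$. The values decrease to $1$, while $\min g=0$. Moreover, $\|\nabla g(x^k)\|=O(k^{-\rho})$ and $d_k=O(k^{\rho-1})$. Take $\beta_k=\|\nabla g(x^k)\|$ and $\epsilon_k=\theta d_k^2$. The last sequence is summable because $\rho<1/2$. □

Thus $\theta\ge\kappa$ is necessary and sufficient for weak convergence of all error-free runs, on all convex functions with a minimizer in every Hilbert space. A slow initial phase also occurs in spaces of small dimension.

**Proposition 6.1.** *Apart from uniqueness of the minimizer, the examples of Theorem 6.1(i) can be realized in $\mathbb R^{n+1}$ for all iterations with $k+1\le c\,e^{2\sqrt n}$. The constant $c>0$, an upper bound for $\|x^0\|$, and the constants in the estimates are independent of $n\ge2$.*

*Proof.* Replace $u$ by the curve with coordinates
$$\binom nj^{1/2}\cos^{n-j}(t/\sqrt n)\,\sin^j(t/\sqrt n),\qquad j=0,\dots,n.$$
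Then $\langle u(s),u(t)\rangle=\cos^n\vartheta$, where $\vartheta=(t-s)/\sqrt n$. This is the characteristic function of a normalized sum of $n$ independent signs. So (14) holds, $\|u''\|^2\le3$ and $\|u'''\|^2\le15$.

For $s,t\in[0,\sqrt n]$,
$$\langle u(t)-bu'(t),u(s)\rangle=\cos^n\vartheta+b\sqrt n\cos^{n-1}\vartheta\,\sin\vartheta\le\max\{0,\,1+b(t-s)\}.$$
Here we use $\sin\vartheta\le\vartheta$ for $\vartheta\ge0$, and $\tan\vartheta\le\vartheta$ for $-1\le\vartheta\le0$. Hence the inequality in (15) holds on this interval, with equality at $t=s$.

Take $f(x)=\sup_{0\le t\le\sqrt n}\max\{0,\langle p(t),x\rangle\}$. The formulas of Lemma 6.1 then hold on $[0,\sqrt n]$, and $0$ is a minimizer. The estimates in Lemma 6.2 use only (14) and bounds on the first three derivatives of $u$. They are therefore uniform in $n$ while $t_k\le\sqrt n$. Finally, $e^{2t_k}\le e^{(a+b)t_k}\le C(k+1)$. □

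## 7. Divergence of Gauss–Seidel methods

In Section 6 we were free to choose the errors. Methods (9) and (10) have no errors to choose, so the deviation from the gradient direction must be produced by the objective itself.

**Theorem 7.1.** *Let $\varepsilon\in(0,1)$. Fix either method (9) with $\eta\in(0,2)$, or method (10) with $\eta\in(0,+\infty]$. There are $\gamma\in(0,1)$, a convex function $F$ on $\ell^2\times\ell^2$ and a starting point such that:*

(i) *$F(y,z)-\frac12\|y-z\|^2$ is $\varepsilon$-smooth. In particular, $F$ is $(2+\varepsilon)$-smooth and strongly convex in each block.*

(ii) *The origin is the only minimizer of $F$.*

(iii) *The iterates satisfy*
$$F(y^k,z^k)-\min F\asymp k^{-\gamma},\qquad\|(y^k,z^k)\|\asymp k^{(1-\gamma)/2}.$$

We first prove an interpolation lemma.

**Lemma 7.1.** *Let $\ell>0$. Let $e^j\to0$ be distinct nonzero vectors and let $\zeta^j\to0$, for $j\ge j_0$. Suppose that for all $i,j\ge j_0$,*
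$$\|e^{j+1}-e^j\|\le2\big(\|e^j\|-\|e^{j+1}\|\big),\qquad\langle e^i,e^j\rangle\ge-\tfrac12\|e^i\|\|e^j\|,\tag{22}$$
$$\|\zeta^{j+1}-\zeta^j\|\le\ell\,\|e^{j+1}-e^j\|.\tag{23}$$
*Then there is an even $40\ell$-smooth function $\Psi$ with $\Psi(0)=0$ and $\nabla\Psi(e^j)=\zeta^j$ for all $j\ge j_0$.*

*Proof.* Let $\Gamma$ be the polygonal path through $e^{j_0},e^{j_0+1},\dots,0,\dots,-e^{j_0+1},-e^{j_0}$, and let $E$ be this set of points.

By (22), the length of $\Gamma$ between $e^i$ and $e^j$ is at most $2\|e^i-e^j\|$, and the length between $e^i$ and $0$ is at most $2\|e^i\|$. The length between $e^i$ and $-e^j$ is at most
$$2(\|e^i\|+\|e^j\|)\le4\|e^i+e^j\|.$$
So the length $\Lambda$ between any $x,y\in E$ is at most $4\|x-y\|$.

Put $\zeta(\pm e^j)=\pm\zeta^j$ and $\zeta(0)=0$, and interpolate linearly along $\Gamma$. By (23), $\zeta$ is $\ell$-Lipschitz in arc length. For $x\in E$, let $\psi(x)$ be the line integral of $\zeta$ along $\Gamma$ from $0$ to $x$. Then $\psi$ is even. For $x,y\in E$ we have $\|\zeta(x)-\zeta(y)\|\le4\ell\|x-y\|$ and
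$$\psi(y)-\psi(x)-\tfrac12\langle\zeta(x)+\zeta(y),y-x\rangle\le\tfrac\ell2\Lambda^2\le8\ell\|x-y\|^2.$$
Theorem 2.1 applies with $M=40\ell$. The even part of the resulting extension has the required properties. □

*Proof of Theorem 7.1.* We seek
$$F(y,z)=g\Big(\frac{y+z}2\Big)+\chi(y-z),\qquad\chi=\tfrac12\|\cdot\|^2+\Psi.$$
Here $g$ comes from Lemma 6.1 with $\lambda=b$, the number $b$ is large, and $\Psi$ is even.

*Step 1: the intended iterates.* Put $\mu=4/\eta-2$ for method (9), and $\mu=4/\eta+2$ for method (10). In both cases $\mu>0$. Define
$$t(s)=\frac1{a+b}\log\frac{b(a+b)s}\mu,\qquad W(s)=X(t(s)),\qquad P(s)=p(t(s)).$$
For large integers $j$, let
$$w^j=W(j),\qquad e^j=w^{j+1}-w^j,\qquad m^j=\tfrac12(w^j+w^{j+1}),\qquad p^j=\nabla g(m^j).$$
We want the two blocks to overtake each other in turn, so that
$$(y^k,z^k)=(w^{j_0+2k},\,w^{j_0+2k+1}).\tag{24}$$

Since $\nabla\chi$ is odd, (24) is a run of (9) provided that, for all $j\ge j_0$,
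$$\nabla\chi(e^j)=\tfrac12p^j+\tfrac1\eta(e^j+e^{j+1}).$$
If $F$ is strongly convex in each block, (24) is the run of (10) provided that
$$\nabla\chi(e^j)=-\tfrac12p^j-\tfrac1\eta(e^{j-1}+e^j).$$
By the choice of $\mu$, these conditions read $\nabla\Psi(e^j)=\zeta^j$, where
$$\zeta^j=\begin{cases}\ \ \frac12(p^j+\mu e^j)+\frac1\eta(e^{j+1}-e^j)&\text{for (9)},\\[3pt]-\frac12(p^j+\mu e^j)+\frac1\eta(e^j-e^{j-1})&\text{for (10)}.\end{cases}\tag{25}$$

*Step 2: asymptotics.* Below, $o(1)$ refers to $s\to\infty$ with $b$ fixed, and $O(1/b)$ has an absolute constant. The vectors $u,u',u''$ are evaluated at $t=t(s)$.

The definition of $t(s)$ gives $\mu t'e^{at}=be^{-bt}$. Hence, by (16),
$$\mu W'=e^{-bt}(u+bu'+b\nu Q),\qquad P+\mu W'=e^{-bt}(2u+b\nu Q).$$
Since $\nu=o(1)$, we obtain
$$\mu W'=be^{-bt}\big(u'+O(1/b)+o(1)\big),\tag{26}$$
$$\begin{aligned}\mu W''&=t'e^{-bt}\big(-bu+(1-b^2)u'+bu''+o(1)\big)\\&=-b^2t'e^{-bt}\big(u'+O(1/b)+o(1)\big),\end{aligned}\tag{27}$$
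$$(P+\mu W')'=t'e^{-bt}\big(-2bu+2u'+o(1)\big).$$
In particular, for large $b$ and then large $s$,
$$\|(P+\mu W')'(s)\|\le\frac{6\mu}b\|W''(s)\|.\tag{28}$$

We also have $\|W''(s)\|\asymp s^{-(3+\gamma)/2}$ for large $s$, and $\|W'''(s)\|=O(s^{-(5+\gamma)/2})$. Put $\varsigma_j=\|W''(j)\|$. Taylor's formula gives
$$e^j=W'(j+\tfrac12)+o(\varsigma_j),\qquad e^{j+1}-e^j=W''(j)+o(\varsigma_j),$$
$$e^{j+2}-2e^{j+1}+e^j=o(\varsigma_j),\qquad m^j=W(j+\tfrac12)+\tfrac18W''(j)+o(\varsigma_j).$$
Now $\nabla g(W(s))=P(s)$, and $g$ is $1/b$-smooth. So for large $j$,
$$\big\|p^j+\mu e^j-(P+\mu W')(j+\tfrac12)\big\|\le\varsigma_j/b.\tag{29}$$

*Step 3: interpolation.* Combining (25), (28) and (29), we get for large $j$
$$\|\zeta^{j+1}-\zeta^j\|\le\Big(\frac{3\mu+1}b+o(1)\Big)\varsigma_j\le\frac{3\mu+2}b\,\|e^{j+1}-e^j\|.$$
Thus (23) holds with $\ell=(3\mu+2)/b$. Clearly $e^j\to0$ and $\zeta^j\to0$.

By (26) and (27), the vectors $e^j$, $e^{j+1}$ and $e^j-e^{j+1}$ are nonzero for large $j$. After normalization, each equals $u'(t(j))+O(1/b)+o(1)$. For large $b$ and $j$, it follows that
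$$\|e^j\|-\|e^{j+1}\|\ge\Big\langle e^j-e^{j+1},\frac{e^{j+1}}{\|e^{j+1}\|}\Big\rangle\ge\tfrac12\|e^j-e^{j+1}\|.$$
Moreover, for all real $t_1,t_2$,
$$\langle u'(t_1),u'(t_2)\rangle=\big(1-(t_1-t_2)^2\big)e^{-(t_1-t_2)^2/2}\ge-2e^{-3/2}>-\tfrac12.$$
Hence (22) holds when $b$ and $j_0$ are large.

Fix $b$ large enough for these estimates and for $1/(2b)+80\ell\le\varepsilon$. Then fix $j_0$. Lemma 7.1 provides $\Psi$.

*Step 4: conclusion.* The function
$$F(y,z)-\tfrac12\|y-z\|^2=g\Big(\frac{y+z}2\Big)+\Psi(y-z)$$
is $(1/(2b)+80\ell)$-smooth, which proves (i).

Since $40\ell<1/2$ and $\nabla\Psi(0)=0$, the function $\chi$ is strongly convex and satisfies $\frac14\|e\|^2\le\chi(e)\le\|e\|^2$. So $F$ is convex. It is nonnegative and vanishes only when $y-z=y+z=0$. This proves (ii).

By Step 1, the iterates are given by (24). For $j\ge j_0$, with $j_0$ increased if necessary, Lemma 6.1 and Step 2 give
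$$g(m^j)\asymp j^{-\gamma},\qquad\chi(e^j)=O(j^{-1-\gamma}),\qquad\|w^j\|\asymp j^{(1-\gamma)/2},$$
where $\gamma=(b^2-1)/(b^2+1)$. This proves (iii). □

**Corollary 7.1.** *For none of the methods in Theorem 7.1 is there a constant $C$ such that*
$$F(y^k,z^k)-\min F\le\frac Ck\,\|(y^0,z^0)-(y^*,z^*)\|^2\qquad(k\ge1)$$
*holds in every finite dimension, for all convex $3$-smooth functions that are strongly convex in each block and have a unique minimizer $(y^*,z^*)$.*

*Proof.* Given $N$, let $E$ be the span of $w^{j_0},\dots,w^{j_0+2N+1}$, and restrict $F$ to $E\times E$. The first $N$ iterations do not change, because every block update in them lies in $E$. The minimizer and the starting point do not change either. But $N\big(F(y^N,z^N)-\min F\big)\to\infty$. □

**Remark 7.1.** Theorem 7.1 shows that the weak convergence theorem for quadratic couplings [2] does not extend to convex couplings that are only close to quadratic. In the other direction, Section 4.4 and Theorem 5.1 give method (9), with $\eta\le1/L$, the rate $O(k^{-1/5})$ without any assumption on the sublevel sets.

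## 8. Conclusions

For convex functions with a minimizer, the ratio $\theta/\kappa$ determines the worst-case behavior of error-free abstract descent. The iterates always converge weakly when the ratio is at least one. Below one, the ratio is the exact exponent of the rate, and the iterates may tend to infinity.

This also answers, for the convex worst case with $\theta<\kappa$, the question of [11] about the effect of scalar errors on the speed. Errors with $\epsilon_k+\beta_k^2=O(k^{-1-\sigma})$ leave the exponent unchanged if $\sigma>\theta/\kappa$, and lower it to $\sigma$ if $0<\sigma<\theta/\kappa$. Under the sole assumptions $\sum\epsilon_k<\infty$ and $\beta_k\to0$, the values need not approach the minimum.

The loss of the $1/k$ rate is not caused by the abstraction. It occurs for every fixed positive relative error in the gradient, and for Gauss–Seidel methods with exact computations. We have not determined the exact exponents of the Gauss–Seidel methods, and we have not treated the borderline case $\sigma=\theta/\kappa$.
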